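# An Orthogonality Proof of the Gaussian Lower Bound in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Sun, Poor and Zhang that, among sources with a given covariance, the Gaussian minimizes the Kullback-Leibler (KL) divergence between the exact and discretized reverse diffusion processes. The optimal noise estimator is split into its linear part and a residual. The linear part accounts for exactly the Gaussian discretization error, and its cross term with the residual is a nonnegative quadratic form. No expansion in the step size is made, so the bound, previously obtained for fine discretizations under regularity assumptions, holds for every time grid and every source with finite second moments. A compact derivation of the accompanying tangent law is also included.

## I. Introduction

Diffusion models (DMs) [1], [2] generate samples by solving a reverse-time stochastic differential equation (SDE) whose noise estimator is evaluated at finitely many times. The resulting error is commonly measured by a KL divergence between path measures. Upper bounds on this divergence have been obtained from Girsanov's theorem [3]–[5] and, for a related discrete scheme, from elementary properties of conditional expectation [6].

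Sun, Poor and Zhang [7, Theorem 1] established a lower bound: the divergence is at least that of the Gaussian source with the same covariance. Their proof starts from Girsanov's formula, applies Itô's lemma to the estimator, and bounds the remainders to isolate a leading term involving the Hessian of the log-density. That term is compared with its Gaussian value through Jensen's inequality, the Hessian identity for Fisher information and the matrix Cramér-Rao bound. The conclusion holds for sufficiently small steps. The revised version [8, Theorem 3] also takes an asymptotic route, and we know of no other proof.

In this work, we keep Girsanov's formula as the starting point and compare its integrand directly with the Gaussian one. The Itô expansion, the remainder estimates and the Hessian inequalities are all replaced by expanding one square. Three of the four cross terms vanish, and the fourth is nonnegative. The estimator is never differentiated, which removes the smoothness assumptions and the restriction on the step size.

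Splitting a score into a linear part and an orthogonal residual is classical. It underlies the Cramér-Rao bound and the standardized Fisher information [9]. The Brownian bridge identity that we use is also standard, and appears in this context in [6]. Our contribution is to apply the splitting at two noise levels at once and to observe that the cross term has a sign.

For completeness, we also treat the two scheduling theorems of [7]. That part is independent of the lower bound and only streamlines known ideas [7], [10], [11].

*Notation:* Vectors lie in $\mathbb R^k$, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A dot denotes differentiation in $t$. Logarithms are natural, and divergences take values in $[0,\infty]$.

## II. Preliminaries

This section recalls the model of [7] and rewrites it with the noise variance as the time variable.

Let the source $\mathbf x\sim q$ have mean $\mathbf m$ and finite, possibly singular, covariance $\boldsymbol\Sigma$. The forward process $\mathrm d\mathbf x_t=f_t\mathbf x_t\,\mathrm dt+g_t\,\mathrm d\mathbf w_t$ has marginals $q_t$ given by

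$$
\mathbf x_t=\alpha_t\mathbf x+\sigma_t\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I),\qquad t\in[0,1].
$$

Here $f=\dot\alpha/\alpha$ and $g^2=\alpha^2\dot v$, where $v(t)\triangleq\sigma_t^2/\alpha_t^2$. We take $f$ and $g$ continuous on $[0,1]$, with $\alpha_t>0$ throughout and $\sigma_t>0$ for $t>0$. This allows both variance-preserving (VP) and variance-exploding schedules. As in the proof in [7] and the statement in [8], the estimator is the optimal one,

$$
\boldsymbol\epsilon^*(\mathbf x_t,t)=\mathbb E[\boldsymbol\epsilon\mid\mathbf x_t].
$$

Fix a grid $0\le t_0<\dots<t_N=1$. Let $\mathbb Q$ be the law of the forward process on $[t_0,1]$. Read backward in time, this process solves [12]

$$
\mathrm d\mathbf x_t=\Big(f_t\mathbf x_t+\frac{g_t^2}{\sigma_t}\,\boldsymbol\epsilon^*(\mathbf x_t,t)\Big)\mathrm dt+g_t\,\mathrm d\bar{\mathbf w}_t,\qquad \mathbf x_1\sim q_1. \tag{1}
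$$

The discretized law $\mathbb P$ is obtained by starting (1) from $p_{\rm prior}=\mathcal N(\mathbf 0,\sigma_N^2\mathbf I)$, for a fixed $\sigma_N>0$, and using the frozen value $\boldsymbol\epsilon^*(\mathbf x_{t_j},t_j)$ on $(t_{j-1},t_j]$.

Now put $\mathbf y_{v(t)}=\mathbf x_t/\alpha_t$ and $v_j=v(t_j)$. This change of variables is invertible and so preserves divergences. (Wherever $v$ is constant, so is $\mathbf x_t/\alpha_t$, under both laws.) With $\mathbf B$ a standard Brownian motion independent of $\mathbf x$, the forward process and the value of the estimator become

$$
\mathbf y_v=\mathbf x+\mathbf B_v,\qquad \mathbf e_v\triangleq\frac{\mathbb E[\mathbf B_v\mid\mathbf y_v]}{\sqrt v}, \tag{2}
$$

and (1) becomes $\mathrm d\mathbf y_v=v^{-1/2}\mathbf e_v\,\mathrm dv+\mathrm d\bar{\mathbf B}_v$. Girsanov's formula therefore reads

$$
D_{\rm KL}(\mathbb Q\|\mathbb P)=D_{\rm KL}(q_1\|p_{\rm prior})+\frac12\sum_{j=1}^N\int_{v_{j-1}}^{v_j}\mathbb E\|\mathbf e_u-\mathbf e_{v_j}\|^2\,\frac{\mathrm du}{u}. \tag{3}
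$$

Appendix A checks that this standard identity needs no further assumption on $q$.

## III. Gaussian Lower Bound via Orthogonality

Let the subscript $G$ mark the objects obtained from the source $\mathcal N(\mathbf m,\boldsymbol\Sigma)$ with the same schedule, grid and prior. In particular, $q_{t_0,G}$ and $p_{t_0,G}$ are the marginals of $\mathbb Q_G$ and $\mathbb P_G$ at time $t_0$.

**Theorem 1.** *For every source with finite second moments and every time grid,*

$$
D_{\rm KL}(\mathbb Q\|\mathbb P)\ \ge\ D_{\rm KL}(\mathbb Q_G\|\mathbb P_G)\ \ge\ D_{\rm KL}(q_{t_0,G}\|p_{t_0,G}). \tag{4}
$$

*Proof.* The second inequality is data processing. For the first, we compare each term of (3) with its Gaussian counterpart.

The function $\log(q_{1,G}/p_{\rm prior})$ is a polynomial of degree at most two, so it has the same mean under $q_1$ and $q_{1,G}$. Hence

$$
D_{\rm KL}(q_1\|p_{\rm prior})=D_{\rm KL}(q_1\|q_{1,G})+D_{\rm KL}(q_{1,G}\|p_{\rm prior})\ \ge\ D_{\rm KL}(q_{1,G}\|p_{\rm prior}). \tag{5}
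$$

For the integrand we may assume $\mathbf m=\mathbf 0$, since translating $\mathbf x$ does not change the random vectors $\mathbf e_v$. Split the estimator as

$$
\mathbf e_v=\mathbf a_v+\mathbf r_v,\qquad \mathbf a_v\triangleq\mathbf A_v\mathbf y_v,\qquad \mathbf A_v\triangleq\sqrt v\,(\boldsymbol\Sigma+v\mathbf I)^{-1}\succ0 .
$$

The residual $\mathbf r_v$ is a square-integrable function of $\mathbf y_v$. It is orthogonal to every linear function of $\mathbf y_v$, because

$$
\mathbb E[\mathbf r_v\mathbf y_v^\top]=\frac{\mathbb E[\mathbf B_v\mathbf y_v^\top]}{\sqrt v}-\mathbf A_v(\boldsymbol\Sigma+v\mathbf I)=\sqrt v\,\mathbf I-\sqrt v\,\mathbf I=\mathbf 0. \tag{6}
$$

Fix $0<u<v$ and let $c=(v-u)/\sqrt v>0$. Independence of increments and the bridge identity $\mathbb E[\mathbf B_v-\mathbf B_u\mid\mathbf x,\mathbf B_v]=(1-u/v)\mathbf B_v$ give, respectively,

$$
\mathbb E[\mathbf y_v\mid\mathbf y_u]=\mathbf y_u,\qquad 
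\mathbb E[\mathbf y_u\mid\mathbf y_v]=\mathbf y_v-c\,\mathbf e_v=(\mathbf I-c\mathbf A_v)\mathbf y_v-c\,\mathbf r_v. \tag{7}
$$

By (6), $\mathbb E\langle\mathbf r_u,\mathbf a_u\rangle=\mathbb E\langle\mathbf r_v,\mathbf a_v\rangle=0$. By (6) and the first identity in (7), $\mathbb E\langle\mathbf r_u,\mathbf a_v\rangle=0$ as well. The one remaining cross term is evaluated by (6) and the second identity in (7):

$$
\mathbb E\langle\mathbf r_u-\mathbf r_v,\ \mathbf a_u-\mathbf a_v\rangle
=-\mathbb E\langle\mathbf r_v,\mathbf A_u\mathbf y_u\rangle
=c\,\mathbb E\langle\mathbf r_v,\mathbf A_u\mathbf r_v\rangle\ \ge\ 0. \tag{8}
$$

Expanding the square of $(\mathbf a_u-\mathbf a_v)+(\mathbf r_u-\mathbf r_v)$ now yields

$$
\mathbb E\|\mathbf e_u-\mathbf e_v\|^2\ \ge\ \mathbb E\|\mathbf a_u-\mathbf a_v\|^2. \tag{9}
$$

The right side depends on the source only through $\boldsymbol\Sigma$. For the Gaussian source, the conditional expectation in (2) is linear, so $\mathbf r_u=\mathbf r_v=\mathbf 0$ by (6). Thus the right side of (9) is exactly the Gaussian value of the left side. Substituting (5) and (9) into (3) completes the proof. □

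Taking $t_0=0$ gives [7, Theorem 1].

**Remark (The noiseless endpoint).** If $\sigma_{t_0}>0$, then (3) is finite, since $\mathbb E\|\mathbf e_v\|^2\le k$ and $q_1$ has a bounded density and finite second moments. If $\sigma_{t_0}=0$, both path divergences in (4) are infinite. Indeed,

$$
\mathbb E\|\mathbf a_u-\mathbf a_v\|^2=u\operatorname{tr}(\boldsymbol\Sigma+u\mathbf I)^{-1}+(v-2\sqrt{uv})\operatorname{tr}(\boldsymbol\Sigma+v\mathbf I)^{-1}
$$

stays bounded away from zero as $u\downarrow0$, so the first integral in (3) diverges. The informative case is therefore that of a positive final noise level, which is why the theorem is stated for every $t_0$.

**Remark (Strictness and estimation error).** Let $\sigma_{t_0}>0$. By (5), the gap in the first inequality of (4) is at least $D_{\rm KL}(q_1\|q_{1,G})$. This is positive unless $q$ is Gaussian, because convolution with a Gaussian is injective. If $\mathbb P$ uses a learned estimator, (3) holds with its values in place of $\mathbf e_{v_j}$, and is continuous in those values in mean square. For a non-Gaussian source, (4) thus persists under sufficiently small score matching error.

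## IV. The Tangent Law in the Gaussian Setting

This section covers Theorems 2 and 3 of [7], which concern deterministic sampling. Let the source be $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ with eigenvalues $\mu_1,\dots,\mu_k>0$. Consider now a VP schedule, $\alpha^2+\sigma^2=1$, for which $\eta\triangleq\sigma/\alpha$ runs from $0$ to $\infty$.

### A. KL Divergence in Polar Coordinates

For a fixed mode $\ell$, write $(\sqrt{\mu_\ell}\,\alpha,\sigma)=R(\cos\theta,\sin\theta)$. Then $\theta=\arctan(\eta/\sqrt{\mu_\ell})$ runs from $0$ to $\pi/2$, and the error coefficient of [7] is

$$
E_\ell\triangleq-\frac{\mu_\ell}{2}\int_0^1\frac{\dot\eta^2}{(\mu_\ell+\eta^2)^2}\,\mathrm dt=-\frac12\int_0^1\dot\theta^2\,\mathrm dt. \tag{10}
$$

This angle is used in [7], [10], and the following polar form appears in [11]. Step $j$ of the deterministic sampler [13] multiplies mode $\ell$ by

$$
\frac{\alpha_{t_{j-1}}\alpha_{t_j}\mu_\ell+\sigma_{t_{j-1}}\sigma_{t_j}}{\alpha_{t_j}^2\mu_\ell+\sigma_{t_j}^2}=\frac{R_{t_{j-1}}}{R_{t_j}}\cos\Delta_j,\qquad \Delta_j\triangleq\theta_{t_j}-\theta_{t_{j-1}}.
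$$

Take $t_j=j/N$ and start from $\mathcal N(\mathbf 0,\mathbf I)$. The radii telescope, leaving the output variance $m_\ell=\mu_\ell\prod_j\cos^2\Delta_j$. For $\alpha,\sigma\in C^2[0,1]$, the expansion $\log\cos^2z=-z^2+\mathcal O(z^4)$ gives $\log(m_\ell/\mu_\ell)=2E_\ell/N+\mathcal O(N^{-2})$. The divergence of the output from the source is therefore

$$
\frac12\sum_{\ell=1}^k\Big(\frac{m_\ell}{\mu_\ell}-1-\log\frac{m_\ell}{\mu_\ell}\Big)=\frac1{N^2}\sum_{\ell=1}^kE_\ell^2+\mathcal O(N^{-3}).
$$

### B. Optimal Schedule and Coefficient

**Theorem 2.** *(a) Among locally absolutely continuous $\eta$ on $(0,1)$ with $\eta(0^+)=0$ and $\eta(1^-)=\infty$, the unique minimizer of $E_\ell^2$ is $\eta(t)=\sqrt{\mu_\ell}\tan(\pi t/2)$.*

*(b) For $\eta(t)=\sqrt\gamma\tan(\pi t/2)$, the sum $\sum_\ell E_\ell^2$ is strictly convex in $\gamma>0$ and is minimized at $\gamma^\star=\sqrt{\operatorname{tr}(\boldsymbol\Sigma)/\operatorname{tr}(\boldsymbol\Sigma^{-1})}$.*

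*Proof.* (a) If $E_\ell$ is finite, then $\int_0^1\dot\theta\,\mathrm dt=\pi/2$, so

$$
2|E_\ell|=\frac{\pi^2}{4}+\int_0^1\Big(\dot\theta-\frac\pi2\Big)^2\mathrm dt .
$$

This is smallest exactly when $\theta=\pi t/2$.

(b) Put $\kappa=\sqrt{\gamma/\mu_\ell}$. Differentiating $\tan\theta=\kappa\tan(\pi t/2)$ gives $\dot\theta=\frac\pi2(\kappa\cos^2\theta+\kappa^{-1}\sin^2\theta)$. Hence $E_\ell=-\frac12\int_0^{\pi/2}\dot\theta\,\mathrm d\theta=-\frac{\pi^2}{16}(\kappa+\kappa^{-1})$, and

$$
\sum_{\ell=1}^kE_\ell^2=\frac{\pi^4}{256}\Big(\gamma\operatorname{tr}(\boldsymbol\Sigma^{-1})+\frac{\operatorname{tr}(\boldsymbol\Sigma)}{\gamma}+2k\Big).
$$

This function is strictly convex, and its derivative vanishes at $\gamma^\star$. □

## V. Conclusion

The Gaussian lower bound follows from one property of the optimal noise estimator: between any two noise levels, it changes at least as much in mean square as its linear part does. This property is proved by conditioning and expanding a square, and it gives the bound for all step sizes and all sources with finite second moments.

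## References

[1] J. Ho, A. Jain, and P. Abbeel, "Denoising diffusion probabilistic models," in *Advances in Neural Information Processing Systems*, vol. 33, 2020, pp. 6840–6851.

[2] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole, "Score-based generative modeling through stochastic differential equations," in *Proc. ICLR*, 2021.

[3] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang, "Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions," arXiv:2209.11215, 2022.

[4] J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis, "Nearly $d$-linear convergence bounds for diffusion models via stochastic localization," arXiv:2308.03686, 2023.

[5] G. Conforti, A. Durmus, and M. Gentiloni Silveri, "KL convergence guarantees for score diffusion models under minimal data assumptions," arXiv:2308.12240, 2023.

[6] G. Reeves and H. D. Pfister, "Information-theoretic proofs for diffusion sampling," arXiv:2502.02305, 2025.

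[7] Q. Sun, H. V. Poor, and W. Zhang, "An elementary approach to scheduling in generative diffusion models," arXiv:2601.13602, 2026.

[8] Q. Sun, H. V. Poor, and W. Zhang, "A Gaussian perspective for distributional discrepancy in generative diffusion models," revised version of arXiv:2601.13602.

[9] A. R. Barron, "Entropy and the central limit theorem," *Annals of Probability*, vol. 14, no. 1, pp. 336–342, 1986.

[10] A. Sabour, S. Fidler, and K. Kreis, "Align your steps: Optimizing sampling schedules in diffusion models," in *Proc. ICML*, 2024, pp. 42947–42975.

[11] Y. Ren, Y. Liu, A. Artola, L. Mertz, J.-M. Morel, and R. H. Chan, "Improving diffusion generative models via truncated Karhunen–Loève expansion," arXiv:2503.17657.

[12] U. G. Haussmann and É. Pardoux, "Time reversal of diffusions," *Annals of Probability*, vol. 14, no. 4, pp. 1188–1205, 1986.

[13] J. Song, C. Meng, and S. Ermon, "Denoising diffusion implicit models," in *Proc. ICLR*, 2021.

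[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed. Springer, 2001.

[15] T. van Erven and P. Harremoës, "Rényi divergence and Kullback-Leibler divergence," *IEEE Transactions on Information Theory*, vol. 60, no. 7, pp. 3797–3820, 2014.

## Appendix A: Validity of Girsanov's Formula

We use the following form of Girsanov's theorem [14, Ch. 7]. Suppose $\mathrm d\boldsymbol\xi_s=\mathbf b_s(\boldsymbol\xi)\,\mathrm ds+\mathrm d\mathbf w_s$ on a compact interval, where $\mathbf b$ is nonanticipative and $\int\|\mathbf b_s\|^2\mathrm ds<\infty$ along every continuous path. Then, given its starting point, the law of $\boldsymbol\xi$ is equivalent to Wiener measure from that point, with log-density $\int\langle\mathbf b,\mathrm d\boldsymbol\xi\rangle-\frac12\int\|\mathbf b\|^2\mathrm ds$.

First let $v_0>0$, and use the time $s=v_N-v$. The estimator in (2) is a ratio of Gaussian convolutions with positive denominator, so it is continuous in $(\mathbf y,v)$ for $v>0$. The drifts $\mathbf b$ of $\mathbb Q$ and $\mathbf b'$ of $\mathbb P$ are therefore bounded along each continuous path. Subtracting the two log-densities gives, under $\mathbb Q$,

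$$
\log\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\log\frac{q_1(\mathbf x_1)}{p_{\rm prior}(\mathbf x_1)}+\int\langle\mathbf b-\mathbf b',\mathrm d\mathbf w\rangle+\frac12\int\|\mathbf b-\mathbf b'\|^2\,\mathrm ds .
$$

At noise level $u\in(v_{j-1},v_j]$ we have $\|\mathbf b-\mathbf b'\|^2=\|\mathbf e_u-\mathbf e_{v_j}\|^2/u$. Its mean is at most $4k/v_0$, since $\mathbb E\|\mathbf e_v\|^2\le\mathbb E\|\mathbf B_v\|^2/v=k$. The stochastic integral thus has mean zero, and taking expectations proves (3).

If $v_0=0$, stop both processes at a level $\tau\in(0,v_1)$ and let $\tau\downarrow0$. Divergences on increasing $\sigma$-fields converge to the divergence on the $\sigma$-field they generate [15], which here is that of the whole continuous path. The right side of (3) converges monotonically, so (3) holds in this case too. □
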